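\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\TT{\mathbb T}
\def\cS{\mathcal S}\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cF{\mathcal F}\def\cG{\mathcal G}
\def\KL{\mathrm{KL}}\def\gap{\mathrm{gap}}\def\var{\mathrm{var}}
\def\eapp{\varepsilon_{\mathrm{app}}}

\title{Single-Timescale Actor-Critic Is Minimax Optimal\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples single-timescale actor-critic needs in a discounted Markov decision process with $d$ linear features. Fu, Yang and Wang (2020) proved $O(K^{1/2})$ regret over $K$ iterations, using order $K$ fresh samples per iteration and assuming concentrability. We keep their actor, modify their one-step critic, and remove concentrability. Let $H$ be the effective horizon, let $\sigma$ bound the eigenvalues of the feature covariance from below, and normalize values to $[-1,1]$. If the linear class is closed under Bellman evaluation and $\varepsilon$ is small, the last iterate is $\varepsilon$-optimal at every state after
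\[
\tilde O\Bigl(\frac{\min\{dH^2,\,H/\sigma\}}{\sigma\,\varepsilon^{2}}\Bigr)
\]
samples. Each sample is used once, and the data may come from stationary distributions or from a single trajectory. At the batch size of Fu et al., the regret becomes polylogarithmic in $K$. We prove that the sample complexity is optimal up to logarithms in $(\varepsilon,H,\sigma)$ when the learner chooses the sampling policies, and in all of $(\varepsilon,H,\sigma,d)$ when the sampling policy is prescribed. In the latter setting our dependence on the approximation error is optimal as well.
\end{abstract}

\section{Introduction}

Actor-critic \citep{konda} solves a Markov decision process (MDP) by maintaining a policy, called the actor, and an estimate of its value, called the critic. In the single-timescale form, the critic takes one Bellman step for each step of the actor. Practical methods such as proximal policy optimization \citep{ppo} operate close to this regime. Their analysis is delicate because the actor moves before the critic has evaluated it.

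\citet{fu} showed that such a method reaches a globally optimal policy with function approximation. Their main theorem treats linear features and bounds the regret of $K$ iterations by $O(H^3\log|\cA|\cdot K^{1/2})$, where $H=1/(1-\gamma)$, $\gamma$ is the discount factor, and $\cA$ is the action set. Each iteration draws $\tilde\Omega(K)$ samples from the stationary distribution of the current policy, so accuracy $\varepsilon$ costs $\tilde O(\varepsilon^{-4})$ samples. The theorem assumes concentrability, closedness of the linear class under Bellman evaluation, and well-conditioned features.

The exponent of $\varepsilon$ has since been reduced to two in several settings. The dependence on the horizon is harder to settle once features are present. Tabular proofs obtain it from the law of total variance, which requires the error at a state-action pair to scale with the variance at that same pair. Regression breaks this link, since it carries noise from one pair to another. For linear MDPs, the known remedy is to estimate the variances and reweight the regression. This leads to our question:
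\begin{center}
\emph{What is the optimal sample complexity under well-conditioned linear features,\\ and can single-timescale actor-critic attain it?}
\end{center}

We answer it with an unweighted critic. The main observation is that the variance of the optimal value function can be controlled where the data are collected. Under the stationary distribution of \emph{any} policy, or along \emph{any} long trajectory, this variance averages to $O(1/H)$. Two changes to the critic turn this fact into a sharp rate. First, its target retains the Kullback-Leibler (KL) penalty of the actor step, so that the policy depends on the regression errors mainly through their sum. Second, it processes each batch in reverse order, which makes the noise in that sum a martingale.

\vskip5pt\noindent\textbf{Contribution.}
Let $\sigma$ be a lower bound on the eigenvalues of the feature covariance,\begin{equation}\label{eq:C}
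\cC=\frac{\min\{dH^2,\;H/\sigma\}}{\sigma},
\end{equation}
and let $\eapp$ measure the failure of Bellman closedness. Theorem \ref{thm:up} shows that after $k$ iterations with batches of size $N$, the suboptimality at every state is
\[
\tilde O\bigl(H/k+\sqrt{\cC/(Nk)}+H\eapp/\sqrt\sigma\bigr).
\]
The required $N$ grows only polylogarithmically with the number of iterations, and no concentrability is assumed. Theorem \ref{thm:low} gives lower bounds for the last two terms that apply to all algorithms. With a prescribed sampling policy, they show that the optimal power of $H$ changes at $\sigma\asymp1/(dH)$. We also show that the concentrability assumption of \citet{fu}, as stated, holds only when every policy has zero regret (Proposition \ref{prop:vac}).

The results have three limits. We keep the assumption of well-conditioned features. The sample complexity matches the lower bound only for small $\varepsilon$; under stationary sampling, $\varepsilon\le H^{-2}$ suffices. We do not treat the neural network extension of \citet{fu}.

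\vskip5pt\noindent\textbf{Related Work.}
For tabular MDPs, \citet{liu} analyze policy mirror descent with a one-step critic. Single-loop $\tilde O(\varepsilon^{-2})$ guarantees are given by \citet{li}, \citet{kumar}, and \citet{hamza}. With linear features, this exponent is attained by nested-loop methods \citep{chen,yuan} and, in episodic linear MDPs, by an actor-critic that reuses all past data \citep{lin}. \citet{fu} also remark that data reuse would give it. The single-loop natural actor-critic of \citet{wang} needs $\tilde O(\varepsilon^{-3})$ samples. As far as we know, none of these guarantees with function approximation is sharp in the horizon.

The closest work concerns KL-regularized value iteration. The penalized target and the resulting averaging of errors are due to \citet{dpp}, \citet{geist}, and \citet{vieillard}; the first inequality of Lemma \ref{lem:det} is a version of their argument. With a generative model, \citet{kozuno} use it to reach the tabular minimax rate of \citet{azar}; see also \citet{jia}. \citet{kitamura} reach the minimax rate for linear MDPs, which is $\tilde O(d^2H/\varepsilon^2)$ in our normalization. They use a generative model, variance estimates, and a weighted optimal design. When $\sigma\asymp1/d$ we obtain the same rate without these three tools, and Bellman closedness replaces the stronger linear MDP assumption.

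Reverse-order updates were analyzed by \citet{kowshik} and applied to Q-learning with linear features by \citet{qrex}. Weights of the same form appear in \citet{deshpande}. Bounds on the accumulated variance of the optimal value function are familiar from regret analysis \citep{zhang}. Our hard instances use a hypercube of actions, as in \citet{zhou} and \citet{weisz}, and we modify them so that the stationary distributions carry no information. For off-policy evaluation with features, a horizon dependence worse than the tabular one appears in \citet{duan}. To our knowledge, the rate \eqref{eq:C} and its attainment by an unweighted critic are new.

A separate line of work avoids conditions on the feature covariance by exploring actively in episodes \citep{golowich,fan}. In particular, \citet{fan} obtains $\tilde O(\varepsilon^{-2})$ episodes in polynomial time under linear Bellman completeness. That sampling model allows resets, and the guarantees are not comparable with ours.

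\vskip5pt\noindent\textbf{Roadmap.}
\S\ref{sec:bg} sets up the problem and \S\ref{sec:alg} describes the method. \S\ref{sec:res} states the results and \S\ref{sec:sketch} outlines the main proof. Complete proofs are in the appendix.

\vskip5pt\noindent\textbf{Notation.}
For functions, $\|\cdot\|_\infty$ is the supremum norm. For vectors and matrices, $\|\cdot\|_2$ is the Euclidean or operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm. We write $\langle Q,\pi\rangle(s)=\sum_aQ(s,a)\pi(a|s)$ and $[n]=\{1,\dots,n\}$. The symbol $\tilde O$ hides logarithmic factors.

\section{Background}\label{sec:bg}

\subsection{Discounted MDP}
Consider a measurable state space $\cS$, a finite action set $\cA$ with $|\cA|\ge2$, a transition kernel $P$, a reward $r\colon\cS\times\cA\to[-1,1]$, and $\gamma\in(0,1)$. Following \citet{fu}, we normalize values:
\[
Q^\pi(s,a)=(1-\gamma)\,\EE_\pi\Bigl[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Bigm|s_0=s,\ a_0=a\Bigr],\qquad V^\pi=\langle Q^\pi,\pi\rangle .
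\]
To convert to unnormalized values, multiply the leading term of each sample complexity by $H^2$. Let $\pi^*$ be an optimal policy, $Q^*=Q^{\pi^*}$, and $V^*(s)=\max_aQ^*(s,a)$. Define
\[
[\PP V](s,a)=\int V(s')\,P(\mathrm ds'|s,a),\qquad \PP^\pi Q=\PP\langle Q,\pi\rangle,\qquad \TT^\pi Q=(1-\gamma)r+\gamma\PP^\pi Q .
\]
A distribution $\rho$ on $\cS\times\cA$ is stationary for $\pi$ if $\rho\PP^\pi=\rho$. Put $\gap(s,a)=V^*(s)-Q^*(s,a)\ge0$. Iterating $Q^*-Q^\pi=\gamma\PP^\pi(\gap+Q^*-Q^\pi)$ gives
\begin{equation}\label{eq:gap}
Q^*-Q^\pi=\gamma\PP(V^*-V^\pi)=\sum_{t\ge1}(\gamma\PP^\pi)^t\,\gap .
\end{equation}

\subsection{Actor-Critic Method}
Given an actor $\pi_k$, a critic $Q_k$, and $\beta>0$, consider the proximal problem
\begin{equation}\label{eq:prox}
V_k(s)=\max_{p}\ \Bigl\{\sum_ap(a)Q_k(s,a)-\beta\,\KL\bigl(p\,\|\,\pi_k(\cdot|s)\bigr)\Bigr\},
\end{equation}
where $p$ ranges over distributions on $\cA$. The new actor $\pi_{k+1}(\cdot|s)$ is the maximizer. \citet{fu} then fit $Q_{k+1}$ to $\TT^{\pi_{k+1}}Q_k$. We fit it to
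\begin{equation}\label{eq:target}
Y_k=(1-\gamma)r+\gamma\PP V_k=\TT^{\pi_{k+1}}Q_k-\gamma\beta\,\PP\,\KL(\pi_{k+1}\|\pi_k).
\end{equation}
Both methods perform exactly one Bellman backup per actor update.

\section{Algorithms}\label{sec:alg}

Fix features $\varphi\colon\cS\times\cA\to\RR^d$ with $\|\varphi(s,a)\|_2\le1$. Let $Q_\omega=\omega^\top\varphi$ and $\pi_\theta(a|s)\propto\exp(\theta^\top\varphi(s,a))$, so the temperature is absorbed into $\theta$. We write $\pi_k=\pi_{\theta_k}$ and $Q_k=Q_{\omega_k}$, starting from $\theta_0=\omega_0=0$.

\subsection{Linear Function Approximation}

\noindent\textbf{Actor Update.} The proximal problem can be solved explicitly.

\begin{proposition}\label{prop:actor}
The maximizer in \eqref{eq:prox} is $\pi_{\theta_{k+1}}$ with $\theta_{k+1}=\theta_k+\omega_k/\beta$, and
\begin{equation}\label{eq:Vk}
V_k(s)=\beta\log\sum_a\pi_k(a|s)\,e^{Q_k(s,a)/\beta}=\int_0^1\langle Q_k,\pi_{\theta_k+x\omega_k/\beta}\rangle(s)\,\mathrm dx .
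\end{equation}
\end{proposition}
\begin{proof} The proof is in \S\ref{pf:actor}. \end{proof}

The integral shows that $Y_k$ is an average of ordinary backups $\TT^{\pi_\theta}Q_k$. The penalty in \eqref{eq:target} therefore needs no additional assumption on the features.

\vskip5pt\noindent\textbf{Critic Update.}
Iteration $k$ collects $N$ transitions $(s_t,a_t,s_t')$ and their rewards, indexed by $I_k=\{kN+1,\dots,(k+1)N\}$. Put $\varphi_t=\varphi(s_t,a_t)$ and $y_t=(1-\gamma)r(s_t,a_t)+\gamma V_k(s'_t)$. Starting from $w=0$, the critic performs
\begin{equation}\label{eq:sgd}
w\gets w+\alpha\,(y_t-\varphi_t^\top w)\,\varphi_t\qquad\text{for $t\in I_k$ in decreasing order},
\end{equation}
and sets $\omega_{k+1}=w$. The batch is then discarded. Each sample costs $O(d|\cA|)$ operations, and no projection or matrix inversion is needed. Algorithm 1 in \S\ref{sec:details} collects the steps.

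\subsection{Data Collection}\label{sec:data}
Let $\cF_t$ be the history after $t$ transitions, and let $\cG_t$ be generated by $\cF_{t-1}$ and $(s_t,a_t)$. Given $\cG_t$, the state $s'_t$ always has law $P(\cdot|s_t,a_t)$. We consider two ways of producing the pairs.
\begin{itemize}
\item \emph{Stationary sampling.} Given $\cF_{t-1}$, the pair $(s_t,a_t)$ is drawn from a stationary distribution of some policy, which may depend on $\cF_{t-1}$.
\item \emph{Single trajectory.} Here $s_{t+1}=s'_t$, and the actions are chosen by any rule based on the past and the current state.
\end{itemize}
The model of \citet{fu} is stationary sampling with the policy $\pi_{k+1}$ throughout $I_k$.

\section{Theoretical Results}\label{sec:res}

For a distribution $\rho$ on $\cS\times\cA$, the regret studied by \citet{fu} is
\[
\mathrm{Reg}_\rho(K)=\sum_{k=0}^K\EE_{(s,a)\sim\rho}\bigl[Q^*(s,a)-Q^{\pi_{k+1}}(s,a)\bigr].
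\]
We make one assumption.

\begin{assumption}[Well-Conditioned Feature]\label{asm}
There are $\sigma>0$ and a positive integer $\tau$ dividing $N$ such that, almost surely, for $t=0,\tau,2\tau,\dots,NK-\tau$,
\[
\EE\Bigl[\frac1\tau\sum_{j=t+1}^{t+\tau}\varphi_j\varphi_j^\top\Bigm|\cF_t\Bigr]\succeq\sigma I .
\]
\end{assumption}

With on-policy stationary sampling and $\tau=1$, this is the assumption of the same name in \citet{fu}. It can also be met by a fixed exploratory sampling policy, in which case it does not restrict the iterates. On a single trajectory it holds with $\tau=2t_0$ if each batch uses one policy whose stationary covariance is at least $4\sigma I$ and whose chain is within total variation $2\sigma$ of stationarity after $t_0$ steps from any start. Taking traces and quadratic forms in Assumption \ref{asm} gives
\begin{equation}\label{eq:norms}
d\le1/\sigma,\qquad \|w\|_2\le\|Q_w\|_\infty/\sqrt\sigma\quad\text{for all }w\in\RR^d .
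\end{equation}

We measure the approximation error by
\[
\eapp=\sup_{\theta\in\RR^d}\ \sup_{\omega\colon\|Q_\omega\|_\infty\le2}\ \min_{w\in\RR^d}\ \|\TT^{\pi_\theta}Q_\omega-Q_w\|_\infty .
\]
The zero approximation error assumption of \citet{fu}, read pointwise and at all temperatures as in their proof, gives $\eapp=0$. We do not need their further requirement that the backup preserve a ball of parameters.

\begin{theorem}\label{thm:up}
Let $K\ge1$, $\delta\in(0,1)$, and $\beta>0$. Put $\iota=\log(16K/(\sigma\delta))$ and $L=\max\{1,\beta\log|\cA|\}$. Run Algorithm 1 with either scheme of \S\ref{sec:data} and with
\[
N\ge C_0\,\frac{dH^2\iota^2+\tau\iota}{\sigma},\qquad\alpha=\frac{12\iota}{\sigma N},
\]
where $C_0=12\cdot108^2$. Under Assumption \ref{asm}, with probability at least $1-\delta$, every $k\in[K]$ satisfies
\begin{equation}\label{eq:main}
\|V^*-V^{\pi_{k+1}}\|_\infty\le\frac{12HL}{k}+336\sqrt{\frac{\iota^3\,\cC}{Nk}}+28H\eapp\sqrt{\frac{\iota}{\sigma}},
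\end{equation}
where $\cC$ is given by \eqref{eq:C}. If the pairs $(s_t,a_t)$ are produced in any other way that satisfies Assumption \ref{asm}, then \eqref{eq:main} holds with $dH^2/\sigma$ in place of $\cC$.
\end{theorem}
\begin{proof} An outline is in \S\ref{sec:sketch} and the full argument is in \S\ref{pf:up}. \end{proof}

Take $\beta\le1/\log|\cA|$ and suppose $\eapp=0$. Summing \eqref{eq:main} and using \eqref{eq:gap} gives, simultaneously for all $\rho$,
\begin{equation}\label{eq:reg}
\mathrm{Reg}_\rho(K)=O\Bigl(H\log(eK)+\sqrt{\iota^3\,\cC K/N}\Bigr).
\end{equation}
When $N\ge K$, as in \citet{fu}, this is polylogarithmic in $K$. Even at the smallest admissible $N$, the second term is $O(\sqrt{\iota K})$, with no factor of $H$ or $\log|\cA|$.

With that smallest $N$, the last iterate is $\varepsilon$-optimal at every state after
\begin{equation}\label{eq:sc}
NK=\tilde O\Bigl(\frac{\cC}{\varepsilon^2}+\frac{H(dH^2+\tau)}{\sigma\varepsilon}\Bigr)
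\end{equation}
samples. Since $\cC\ge dH/\sigma$, the first term dominates when $\varepsilon\le1/(H^2+\tau/d)$. The mixing scale $\tau$ enters only the second term. The next theorem shows that the first term is necessary.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let $\gamma\in[1/2,1)$ and $n\ge1$. In each case below there are a distribution $\rho$ and a finite family of finite MDPs with common states, actions, rewards, and features, such that Assumption \ref{asm} holds with $\tau=1$ and the given $\sigma$. Any algorithm that observes $n$ transitions and outputs a policy $\hat\pi$ satisfies, on some member of the family,
\[
\EE\,\EE_{(s,a)\sim\rho}\bigl[Q^*(s,a)-Q^{\hat\pi}(s,a)\bigr]\ge c\min\{1,\Lambda\}.
\]
\begin{itemize}
\item[(i)] Sampling is stationary and the algorithm chooses the sampling policies adaptively. Here $\sigma\le1/20$, $d\asymp1/\sigma$, $\eapp=0$, and $\Lambda=\sqrt{H/(\sigma^2n)}$.
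\item[(ii)] Sampling is stationary under a prescribed policy. Here $d\ge5$, $\sigma\le1/(8d)$, $\eapp=0$, and $\Lambda=\sqrt{\cC/n}$.
\item[(iii)] The pairs are drawn independently from a prescribed distribution that need not be stationary. Here $d\ge5$, $\sigma\le1/(8d)$, $\eapp=0$, and $\Lambda=\sqrt{dH^2/(\sigma n)}$.
\item[(iv)] Sampling is stationary under a prescribed policy. Here $d=5$, $\sigma\le1/8$, $\eapp\le\varepsilon_0$ for any given $\varepsilon_0>0$, and $\Lambda=H\varepsilon_0/\sqrt\sigma$.
\end{itemize}
\end{theorem}
\begin{proof} The constructions are in \S\ref{pf:low}. \end{proof}

Case (i) covers the on-policy model of \citet{fu}. Since $\cC\le H/\sigma^2$, it shows that \eqref{eq:sc} is optimal in $(\varepsilon,H,\sigma)$ for small $\varepsilon$. Applied to a uniformly chosen iterate, it shows the same for the second term of \eqref{eq:reg}. We leave open whether a learner who chooses the sampling policies can do better when $d\ll1/\sigma$.

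Case (ii) matches Theorem \ref{thm:up} in $d$ as well. For unnormalized values, the optimal sample complexity is $H^3/(\sigma^2\varepsilon^2)$ when $\sigma\ge1/(dH)$ and $dH^4/(\sigma\varepsilon^2)$ otherwise, up to logarithms. Thus the cubic dependence on $H$ known from tabular MDPs survives only at the price of a second factor $1/\sigma$. Case (iii) shows that the first regime is a benefit of stationarity: when $\sigma\asymp1/d$, other data with the same conditioning can need $H$ times as many samples. Case (iv) matches the last term of \eqref{eq:main}.

Finally, we explain why the removal of concentrability matters. Let $\rho^*$ be stationary for $\pi^*$. Part (ii) of the concentrability assumption of \citet{fu} requires $\rho\PP^{\pi_1}\cdots\PP^{\pi_t}\ll\rho^*$ for all $t\ge1$ and all policies $\pi_1,\dots,\pi_t$.

\begin{proposition}\label{prop:vac}
Under this requirement, $Q^\pi=Q^*$ holds $\rho$-almost everywhere for every policy $\pi$.
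\end{proposition}
\begin{proof} The proof is in \S\ref{pf:vac}. \end{proof}

One could avoid this conclusion by replacing $\rho^*$ with another reference distribution. Theorem \ref{thm:up} needs no reference distribution.

\section{Proof Sketch of Theorem \ref{thm:up}}\label{sec:sketch}

Part 1 expresses the error of the actor through the errors of the critic. Part 2 bounds the latter.

\vskip5pt\noindent\textbf{Part 1.}
For $k\ge1$, define the regression error and its running sum by
\[
\epsilon_k=Q_k-Y_{k-1},\qquad E_k=\epsilon_1+\dots+\epsilon_k .
\]

\begin{lemma}\label{lem:det}
If $k\ge1$ and $\|Q_j\|_\infty\le2$ for all $j\le k$, then
\begin{align}
\|V^*-V^{\pi_{k+1}}\|_\infty&\le\frac{2H}{k}\bigl(3L+\|E_k\|_\infty\bigr),\label{eq:actor-err}\\
\|V_k-V^*\|_\infty&\le\frac Hk\max_{j\in[k]}\bigl(6L+j\|\epsilon_j\|_\infty+\|E_j\|_\infty+\|E_k\|_\infty\bigr).\label{eq:critic-err}
\end{align}
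\end{lemma}
\begin{proof} The proof is in \S\ref{pf:det}. \end{proof}

\noindent\textbf{Interpretation of \eqref{eq:actor-err}.}
The actor pays only for the average error $E_k/k$. If the errors are nearly centered, this average tends to zero even though $N$ is fixed.

\vskip5pt\noindent\textbf{Interpretation of \eqref{eq:critic-err}.}
The critic need not converge, but it settles within about $H$ times a single regression error of $V^*$. This is close enough for the noise in the labels to be governed by $V^*$.

\vskip5pt\noindent\textbf{Part 2.}
The next lemma shows that the errors are nearly centered. Fix a batch, number its samples $1,\dots,N$, and define
\[
W_0=I,\qquad W_t=W_{t-1}(I-\alpha\varphi_t\varphi_t^\top),\qquad g_t=\alpha W_{t-1}\varphi_t .
\]

\begin{lemma}\label{lem:w}
Suppose that $\alpha\tau\le1$ and Assumption \ref{asm} holds. The output of \eqref{eq:sgd} is $\sum_tg_ty_t$, and
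\[
\|g_t\|_2\le\alpha,\qquad\sum_tg_tg_t^\top\preceq\alpha I,\qquad\sum_tg_t\varphi_t^\top=I-W_N,\qquad\EE\|W_N\|_{\rm F}^2\le d\,e^{-\alpha\sigma N/4}.
\]
\end{lemma}
\begin{proof} The proof is in \S\ref{pf:w}. \end{proof}

Because the batch is processed in reverse, the weight $g_t$ is determined before $s'_t$ is drawn. The weighted label noise is therefore a martingale, however the sampling policy changes. Its size depends on
\[
\var(s,a)=[\PP(V^*)^2](s,a)-[\PP V^*](s,a)^2\in[0,1].
\]

\begin{lemma}\label{lem:var}
Under either scheme of \S\ref{sec:data}, for any fixed interval $I$ of sample indices and any $x>0$, with probability at least $1-2e^{-x}$,
\[
\sum_{t\in I}\var(s_t,a_t)\le16|I|/H+8x .
\]
\end{lemma}
\begin{proof} The proof is in \S\ref{pf:var}. \end{proof}

The variance contributed by one batch is at most $\sum_t\|g_t\|_2^2\,\var(s_t,a_t)$, apart from the effect of $V_k-V^*$. Lemma \ref{lem:w} bounds this sum by $\alpha d$. Together with Lemma \ref{lem:var}, it also bounds it by a multiple of $\alpha^2N/H$. These two estimates give the two branches of $\cC$. An induction based on \eqref{eq:critic-err} shows that $V_k-V^*$ does not change the order of the noise, and \eqref{eq:actor-err} then yields the theorem.

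\appendix

\section{Details of Algorithms}\label{sec:details}

\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1.} Linear actor-critic with a penalized target and a reversed pass.

\smallskip
\textbf{Input:} $K$, batch size $N$, penalty $\beta$, critic stepsize $\alpha$. Set $\theta_0=\omega_0=0$.

\textbf{For} $k=0,1,\dots,K$:
\begin{enumerate}
\item \textbf{Actor Update:} set $\theta_{k+1}=\theta_k+\omega_k/\beta$. If $k=K$, stop.
\item Collect the transitions indexed by $I_k$ and compute the labels $y_t$ from \eqref{eq:Vk}.
\item \textbf{Critic Update:} run \eqref{eq:sgd} from $w=0$ and set $\omega_{k+1}=w$.
\end{enumerate}
\textbf{Output:} $\pi_{K+1}$.}}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:up}}\label{pf:up}

Define the deterministic quantities
\begin{gather*}
\kappa=\sqrt{\alpha\iota d},\qquad\lambda=\sqrt{\alpha\iota\min\{d,\alpha N/H\}},\qquad b=1/K+2\sqrt{\alpha N}\,\eapp,\qquad\mu=9\lambda+b,\\
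\Delta_i=\min\Bigl\{3,\ 18H\Bigl(\frac{L}{i+1}+\mu\Bigr)\Bigr\}\qquad(i\ge0).
\end{gather*}
The choice of $N$ gives $\alpha\tau\le1$ and $\kappa\le1/(108H)$. By \eqref{eq:norms}, $\alpha N\ge d$, so
\begin{equation}\label{eq:order}
\alpha\iota\le\kappa^2\le\kappa/\sqrt H\le\lambda\le\kappa\le\frac1{108H}.
\end{equation}
We will show that with probability at least $1-\delta$, for all $k\in[K]$,
\begin{equation}\label{eq:goal}
\|V^*-V^{\pi_{k+1}}\|_\infty\le\frac{8HL}k+\frac{28H\lambda}{\sqrt k}+4Hb .
\end{equation}
This implies \eqref{eq:main}, because $(H\lambda)^2\le144\iota^3\cC/N$, $1/K\le L/k$, and $8\sqrt{12}\le28$. The left side of \eqref{eq:goal} is at most $2$, so we may assume $b\le1/(2H)$.

\vskip5pt\noindent\textbf{Part 1.} We construct the good event. In each batch define $g_t$ and $W_N$ as in Lemma \ref{lem:w}. For a bounded function $f$ on $\cS$, put
\[
\xi_i(f)=\gamma\sum_{t\in I_i}g_t\bigl(f(s'_t)-[\PP f](s_t,a_t)\bigr),\qquad
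\xi_i^*=\xi_i(V^*),\qquad\xi'_i=\xi_i(V_i-V^*)\,\mathbf 1\{\|V_i-V^*\|_\infty\le\Delta_i\}.
\]
For $t\in I_i$, both $g_t$ and $V_i$ are $\cG_t$-measurable. Hence the summands of $\xi^*_i$ and $\xi'_i$ have mean zero given $\cG_t$ and are $\cG_{t+1}$-measurable. Let $\mathcal J$ consist of the singletons and the initial segments of $\{0,\dots,K-1\}$, so $|\mathcal J|\le2K$. We claim that with probability at least $1-\delta$,
\begin{align}
&\|W_N\|_2\le\sqrt\sigma/(4K)&&\text{in every batch},\label{eq:e1}\\
&\Bigl\|\sum_{i\in J}\xi^*_i\Bigr\|_2\le9\lambda\sqrt{|J|},\qquad\Bigl\|\sum_{i\in J}\xi'_i\Bigr\|_2\le3\kappa\Bigl(\sum_{i\in J}\Delta_i^2\Bigr)^{1/2}&&\text{for every }J\in\mathcal J.\label{eq:e2}
\end{align}

By Lemma \ref{lem:w} and Markov's inequality, \eqref{eq:e1} fails with probability at most $16K^3\sigma^{-2}e^{-3\iota}\le\delta/4$. Next apply Lemma \ref{lem:var} with $x=\iota$ to $\bigcup_{i\in J}I_i$ for each $J\in\mathcal J$. The total failure probability is at most $4Ke^{-\iota}\le\delta/4$.

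The increments of $\sum_{i\in J}\xi^*_i$ have norm at most $2\alpha$. In each batch $\sum_t\|g_t\|_2^2\le\alpha d$ by Lemma \ref{lem:w}. When the bound of Lemma \ref{lem:var} holds, the conditional second moments of the increments therefore sum to at most
\[
\min\bigl\{|J|\alpha d,\ \alpha^2(16|J|N/H+8\iota)\bigr\}\le\frac{16|J|\lambda^2+8\alpha^2\iota^2}{\iota}\le\frac{24|J|\lambda^2}{\iota}.
\]
The threshold in Lemma \ref{lem:freedman} with $x=\iota$ is then $\sqrt{48|J|}\,\lambda+4\alpha\iota/3\le9\lambda\sqrt{|J|}$.

The increments of $\sum_{i\in J}\xi'_i$ have norm at most $2\alpha\max_{i\in J}\Delta_i$, and their conditional second moments sum to at most $\alpha d\sum_{i\in J}\Delta_i^2$. By \eqref{eq:order}, the threshold is at most $(\sqrt2+4/3)\kappa(\sum_{i\in J}\Delta_i^2)^{1/2}$. We have applied Lemma \ref{lem:freedman} at most $4K$ times, with total failure probability at most $4K(d+1)e^{-\iota}\le\delta/2$. This proves the claim. From now on we assume \eqref{eq:e1} and \eqref{eq:e2}.

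\vskip5pt\noindent\textbf{Part 2.} We decompose one regression error. Suppose that
\begin{equation}\label{eq:ind}
\|Q_i\|_\infty\le2\qquad\text{and}\qquad\|V_i-V^*\|_\infty\le\Delta_i .
\end{equation}
By \eqref{eq:Vk}, $Y_i=\int_0^1\TT^{\pi_{\theta_i+x\omega_i/\beta}}Q_i\,\mathrm dx$, and the integrand is continuous in the supremum norm. The distance to a subspace is convex, so the best approximation $Q_w$ of $Y_i$ satisfies $\|Y_i-Q_w\|_\infty\le\eapp$. Comparing with the approximation $0$ gives $\|Q_w\|_\infty\le2\|Y_i\|_\infty\le4$, whence $\|w\|_2\le4/\sqrt\sigma$ by \eqref{eq:norms}. Lemma \ref{lem:w} yields
\[
\omega_{i+1}=w-W_Nw+\sum_{t\in I_i}g_t\,[Y_i-Q_w](s_t,a_t)+\xi^*_i+\xi'_i .
\]
The second term has norm at most $1/K$ by \eqref{eq:e1}. The third has norm at most $\sqrt{\alpha N}\,\eapp$, because $\sum_tg_tg_t^\top\preceq\alpha I$. Since $\alpha N\ge1$, we conclude that \eqref{eq:ind} implies
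\begin{equation}\label{eq:dec}
\bigl\|\epsilon_{i+1}-(\xi^*_i+\xi'_i)^\top\varphi\bigr\|_\infty\le b .
\end{equation}

\vskip5pt\noindent\textbf{Part 3.} We prove \eqref{eq:ind} for $i=0,\dots,K$ by induction. It holds for $i=0$, as $Q_0=0$, $V_0=0$, and $\Delta_0=3$. Let $k\in[K]$ and assume it for all $i<k$. For $j\in[k]$, \eqref{eq:e2} and \eqref{eq:dec} give
\begin{equation}\label{eq:two}
\|\epsilon_j\|_\infty\le\mu+3\kappa\Delta_{j-1},\qquad\|E_j\|_\infty\le9\lambda\sqrt j+bj+3\kappa\Bigl(\sum_{i<j}\Delta_i^2\Bigr)^{1/2}.
\end{equation}
Using $\Delta_{k-1}\le3$, we get $\|\epsilon_k\|_\infty\le18\kappa+b\le1/H$. By \eqref{eq:Vk}, $\|V_j\|_\infty\le\|Q_j\|_\infty$ for every $j$. Thus $\|Q_k\|_\infty\le(1-\gamma)+2\gamma+1/H=2$, and consequently $\|V_k-V^*\|_\infty\le3$.

By \eqref{eq:order}, $3\kappa\Delta_i\le\frac12(L/(i+1)+\mu)$. Substitute this into \eqref{eq:two}, and use the triangle inequality in $\ell_2$ with $\sum_{i\ge1}i^{-2}\le4$. For $j\in[k]$ we obtain
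\begin{equation}\label{eq:E}
j\|\epsilon_j\|_\infty\le L+2\mu k,\qquad\|E_j\|_\infty\le L+14\lambda\sqrt j+2bj\le L+2\mu k .
\end{equation}
Now \eqref{eq:critic-err} gives
\[
\|V_k-V^*\|_\infty\le H\Bigl(\frac{9L}k+6\mu\Bigr)\le18H\Bigl(\frac L{k+1}+\mu\Bigr),
\]
which completes the induction. Hence \eqref{eq:E} holds with $j=k$ for every $k\in[K]$. Inserting its sharper bound on $\|E_k\|_\infty$ into \eqref{eq:actor-err} proves \eqref{eq:goal}.

The sampling scheme was used only through Lemma \ref{lem:var}. Without that lemma, set $\lambda=\kappa$ and use only the bound $|J|\alpha d$ in Part 1. Every other step is unchanged, and $(H\kappa)^2=12\iota^2dH^2/(\sigma N)$ gives the last assertion of the theorem. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{pf:low}

Write $p=1-\gamma\le1/2$. Each family is indexed by $u\in\{-1,1\}^D$ and uses
\[
f_u(x)=h\,u^\top x/D,\qquad x\in[-1,1]^D,
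\]
for some $h\in(0,1/2]$. Flipping one coordinate of $u$ changes $f_u(x)$ by at most $2h/D$.

Every MDP below has two states $+$ and $-$ with rewards $1$ and $-1$; all other rewards are zero. Both states ignore the action, stay put with probability $1-p$, and otherwise move according to a common distribution. Subtracting their Bellman equations gives
\begin{equation}\label{eq:G}
G:=V^*(+)-V^*(-)=\frac{2p}{1-\gamma^2}=\frac2{1+\gamma}\ge1 .
\end{equation}
There is also a decision state $o$. Actions are vectors in $[-1,1]^D$, and $\hat a$ denotes the mean action of $\hat\pi$ at $o$. We bound the KL divergence between two data laws by the chain rule, and the divergence for one transition by the $\chi^2$ divergence.

\vskip5pt\noindent\textbf{Case (i).}
Let $D=\lfloor1/(20\sigma)\rfloor\ge1/(40\sigma)$ and $\cA=\{-1,1\}^D$. The states are $o$, $+$, $-$, and $(1,x)$, $(2,x)$ for $x\in\{-1,1\}^D$. The action matters only at $o$. The transitions are as follows.
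\begin{itemize}
\item From the state $(1,x)$, and from $o$ under action $x$: go to $(1,x)$ with probability $1-p$, to $(2,x)$ with probability $p/2$, and to $\pm$ with probability $p(1\pm f_u(x))/4$.
\item From $(2,x)$: stay with probability $1-p$, and go to $\pm$ with probability $p(1\mp f_u(x))/2$.
\item From $\pm$: stay with probability $1-p$, go to $o$ with probability $p/2$, and go to $(1,x)$ for a uniform $x$ with probability $p/2$.
\end{itemize}
The feature space is $\RR^{D+1}\oplus\RR^{D+1}\oplus\RR^2$. The state $(i,x)$ has the vector $2^{-1/2}(1,x/\sqrt D)$ in block $i$ and zeros elsewhere. The pair $(o,x)$ has the feature of $(1,x)$. The states $\pm$ have the two unit vectors of the last block.

The linear class consists of the functions that are affine in $x$ on each of the first two blocks and take arbitrary values at $\pm$. If $Q$ is in this class, then $\langle Q,\pi\rangle(i,x)$ is affine in $x$ for every $\pi$. Since $f_u$ is linear, the transition rules show that $\TT^\pi Q$ is again in the class. Thus $\eapp=0$.

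Fix any policy $\pi$ and a stationary distribution. Let $y$ be the total mass of $+$ and $-$, so that $o$ has mass $yp/2$. Let $m(x)$ be the mass of the state $(1,x)$ plus that of the pair $(o,x)$. The balance equations give
\[
m(x)=\tfrac y2\bigl(\pi(x|o)+2^{-D}\bigr),
\]
and $(2,x)$ has mass $m(x)/2$. The flow into $\pm$ associated with $x$ is
\[
m(x)\,p(1\pm f_u(x))/4+m(x)\,p(1\mp f_u(x))/4=m(x)\,p/2 .
\]
So $+$ and $-$ each have mass $y/2$, and normalization gives $y=2/5$. The stationary distribution is therefore unique and does not depend on $u$. Keeping only the uniform part of $m$ in the first two blocks shows that its feature covariance is at least $I/(20D)\succeq\sigma I$.

It follows that only the next states carry information about $u$. Flipping one coordinate of $u$ changes two transition probabilities. From $(2,x)$ they change by $ph/D$ and are at least $p/4$. From $(1,x)$ or $o$ they change by $ph/(2D)$ and are at least $p/8$. The divergence between the data laws is thus at most $8nph^2/D^2$. This is at most $1/2$ for $h=\min\{1/2,D/(4\sqrt{np})\}$.

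Put $z=\gamma p/(1-\gamma^2)=\gamma/(1+\gamma)\in[1/3,1/2]$ and $\bar V=(V^*(+)+V^*(-))/2$. The Bellman equations give
\[
V^*(2,x)=z\Bigl(\bar V-\frac{Gf_u(x)}2\Bigr),\qquad
Q^*(o,x)=V^*(1,x)=\frac z2\Bigl(V^*(2,x)+\bar V+\frac{Gf_u(x)}2\Bigr).
\]
The coefficient of $f_u(x)$ in $Q^*(o,x)$ is $z(1-z)G/4\ge1/18$, so $\gap(o,x)\ge(h-f_u(x))/18$. Let $\rho$ be supported on the state $+$. In \eqref{eq:gap}, keep only the paths that stay at $+$ and then move to $o$. Their discounted weight is $\sum_{t\ge1}\gamma^t(1-p)^{t-1}p/2=z/2\ge1/6$. Hence
\[
\EE_\rho[Q^*-Q^{\hat\pi}]\ge(h-f_u(\hat a))/108 .
\]
By Lemma \ref{lem:assouad}, the expectation is at least $h/216$ for some $u$, which proves (i).

\vskip5pt\noindent\textbf{Case (ii).}
Let $D=d-4\ge d/5$, $\cA=\{0\}\cup\{-1,1\}^D$, and $\cS=\{o,o',+,-\}$. Fix $v\in[p,1]$. The transitions are as follows, with the remaining probability assigned to staying put.
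\begin{itemize}
\item From $o$ under action $a$: go to $\pm$ with probability $(p\pm pf_u(a))/2$.
\item From $o'$ under action $a$: go to $\pm$ with probability $(v\pm pf_u(a))/2$.
\item From $\pm$: go to each of $o$ and $o'$ with probability $p/2$.
\end{itemize}
Let $\varphi(s,a)=2^{-1/2}(e_s,\ \mathbf 1\{s\in\{o,o'\}\}\,a/\sqrt D)$, where $e_s\in\RR^4$ is the unit vector of $s$. The reward and all transition probabilities are linear in $\varphi$, so $\eapp=0$.

By \eqref{eq:G}, $\gap(o,a)=\gamma pG(h-f_u(a))/2\ge p(h-f_u(a))/4$. Let $\rho$ be supported on the state $o$. Keeping in \eqref{eq:gap} only the paths that stay at $o$ gives
\begin{equation}\label{eq:loss}
\EE_\rho[Q^*-Q^{\hat\pi}]\ge\frac{\gamma^2}{1-\gamma^2}\cdot\frac p4\,(h-f_u(\hat a))\ge\frac{h-f_u(\hat a)}{24}.
\end{equation}

The sampling policy plays $0$, except that at $o'$ it plays a uniform element of $\{-1,1\}^D$ with probability $q$. Choose
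\[
v=\min\Bigl\{1,\frac p{8\sigma D}\Bigr\}\in[p,1],\qquad q=\frac{8\sigma Dv}{p}\le1 .
\]
The mean action is zero, so the chain on states does not depend on $u$. Its stationary distribution gives mass $y=1/(3+p/v)\in[1/4,1/3]$ to each of $o,+,-$ and mass $yp/v$ to $o'$. The feature covariance is diagonal with smallest entry $qyp/(2vD)=4y\sigma\ge\sigma$.

A sample has a nonzero action with probability $qyp/v\le8\sigma D/3$. For such a sample, flipping one coordinate of $u$ changes two transition probabilities by $ph/D$, and both are at least $v/4$. The divergence between the data laws is at most
\begin{equation}\label{eq:kl}
n\cdot\frac{8\sigma D}3\cdot\frac{8p^2h^2}{vD^2}\le\frac{22\,n\sigma p^2h^2}{vD}.
\end{equation}
Take $h^2=\min\{1/4,\ vD/(44n\sigma p^2)\}$. Lemma \ref{lem:assouad} and \eqref{eq:loss} give expected loss at least $h/48$ for some $u$. Since $vD/(\sigma p^2)=\min\{DH^2,H/(8\sigma)\}/\sigma\ge\cC/8$, this proves (ii).

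\vskip5pt\noindent\textbf{Case (iii).}
Use the MDPs of case (ii) with $v=1$. Draw the state uniformly from $\cS$ and the action by the same rule with $q=8\sigma D\le1$. The feature covariance is diagonal with entries $1/8$ and $q/(8D)=\sigma$. A sample has a nonzero action with probability $2\sigma D$, so \eqref{eq:kl} remains valid. The same choice of $h$, now with $v=1$, proves (iii).

\vskip5pt\noindent\textbf{Case (iv).}
Start from the MDPs and sampling rule of case (ii) with $D=1$, $v=p$, and $q=1$, and put $\zeta=\sqrt{8\sigma}\le1$. Make two changes at $o'$: multiply the last feature coordinate by $\zeta$, and replace $f_u$ by $0$ in the transition probabilities. The stationary distribution on states is uniform, and the feature covariance is diagonal with entries $1/8$ and $\zeta^2/8=\sigma$.

If the transitions from $o'$ used $\zeta f_u$ instead of $0$, all transition probabilities would be linear in the features. For $\|Q\|_\infty\le2$, that replacement changes $\TT^\pi Q$ by at most $2p\zeta h$. Hence $\eapp\le2p\zeta h\le\varepsilon_0$ for $h=\min\{1/2,\varepsilon_0/(2p\zeta)\}$. The law of the data does not depend on $u$, and \eqref{eq:loss} still holds. Lemma \ref{lem:assouad} gives expected loss at least $h/48$ for some $u$, which proves (iv). \qed

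\section{Supporting Results}

The first result is the case of $d\times1$ matrices in Corollary 1.3 of \citet{tropp}. For vectors, both quadratic variations in that corollary have norm at most the sum of the conditional second moments.

\begin{lemma}\label{lem:freedman}
Let $X_1,\dots,X_n\in\RR^d$ be martingale differences with $\|X_t\|_2\le R$, and let $\EE_{t-1}$ denote the expectation given the past. For $v,x>0$,
\[
\Pr\Bigl(\Bigl\|\sum_tX_t\Bigr\|_2\ge\sqrt{2vx}+\frac{2Rx}3\ \text{ and }\ \sum_t\EE_{t-1}\|X_t\|_2^2\le v\Bigr)\le(d+1)e^{-x}.
\]
\end{lemma}

The second is a form of Assouad's lemma, with $f_u$ as in \S\ref{pf:low}.

\begin{lemma}\label{lem:assouad}
Let $P_u$, $u\in\{-1,1\}^D$, be probability laws with $\KL(P_u\|P_{u'})\le1/2$ whenever $u$ and $u'$ differ in one coordinate. For every random vector $\hat a\in[-1,1]^D$ there is a $u$ with $\EE_u[h-f_u(\hat a)]\ge h/2$.
\end{lemma}
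\begin{proof}
Suppose $u$ and $u'$ differ only in coordinate $j$. By Pinsker's inequality their total variation distance is at most $1/2$, so $\EE_u[u_j\hat a_j]+\EE_{u'}[u'_j\hat a_j]\le1$. Averaging over $j$ and $u$ shows that the mean of $\EE_uf_u(\hat a)$ over $u$ is at most $h/2$.
\end{proof}

\section{Proofs of Propositions}

\subsection{Proof of Proposition \ref{prop:actor}}\label{pf:actor}
Fix $s$ and put $F(x)=\beta\log\sum_a\pi_k(a|s)e^{xQ_k(s,a)/\beta}$. The objective in \eqref{eq:prox} equals $F(1)-\beta\,\KL(p\,\|\,\pi_{\theta_k+\omega_k/\beta}(\cdot|s))$. This identifies the maximizer and gives $V_k(s)=F(1)$. The integral formula follows from $F(0)=0$ and $F'(x)=\langle Q_k,\pi_{\theta_k+x\omega_k/\beta}\rangle(s)$. \qed

\subsection{Proof of Proposition \ref{prop:vac}}\label{pf:vac}
Taking $\pi=\pi^*$ in \eqref{eq:gap} shows that $\PP^{\pi^*}\gap=0$. By stationarity, $\EE_{\rho^*}[\gap]=\EE_{\rho^*}[\PP^{\pi^*}\gap]=0$, so $\gap$ vanishes $\rho^*$-almost everywhere. By absolute continuity it vanishes $\rho(\PP^\pi)^t$-almost everywhere, for every $\pi$ and $t\ge1$. Integrating \eqref{eq:gap} against $\rho$ gives $\EE_\rho[Q^*-Q^\pi]=0$, and the integrand is nonnegative. \qed

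\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{lem:det}}\label{pf:det}
For $x\in\RR^\cA$, let $\Phi(x)=\beta\log(|\cA|^{-1}\sum_ae^{x_a/\beta})$ and $p_x(a)\propto e^{x_a/\beta}$. The function $\Phi$ is convex, $\Phi(0)=0$, and $\Phi(x+x')\le\Phi(x)+\max_ax'_a$. In particular it is $1$-Lipschitz for the maximum norm. Moreover,
\begin{equation}\label{eq:phi}
\max_ax_a-L\le\Phi(x)\le\sum_ap_x(a)x_a\le\max_ax_a .
\end{equation}
The first inequality keeps one term of the sum defining $\Phi$. The second holds because the difference is $\beta$ times the KL divergence from $p_x$ to the uniform distribution.

Put $S_j=Q_0+\dots+Q_j$ and $U_j(s)=\Phi(S_j(s,\cdot))$. By Proposition \ref{prop:actor}, $\pi_{j+1}(\cdot|s)=p_{S_j(s,\cdot)}$, $V_0=U_0=0$, and $V_j=U_j-U_{j-1}$ for $j\ge1$. Also $\|V_j\|_\infty\le2$ for $j\le k$. Summing $Q_i=(1-\gamma)r+\gamma\PP V_{i-1}+\epsilon_i$ over $i\in[j]$ gives
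\begin{equation}\label{eq:sum}
S_j=j(1-\gamma)r+\gamma\PP U_{j-1}+E_j .
\end{equation}

Let $(Q,V)$ be either $(Q^*,V^*)$ or $(Q^{\pi_{k+1}},V^{\pi_{k+1}})$. In both cases $Q=(1-\gamma)r+\gamma\PP V$, so \eqref{eq:sum} gives $S_k-kQ=\gamma\PP(U_k-kV-V_k)+E_k$. By \eqref{eq:phi}, $U_k$ is within $L$ of both $\max_aS_k(\cdot,a)$ and $\langle S_k,\pi_{k+1}\rangle$. Therefore
\[
\|U_k-kV\|_\infty\le L+\|S_k-kQ\|_\infty\le\gamma\|U_k-kV\|_\infty+3L+\|E_k\|_\infty ,
\]
which rearranges to
\begin{equation}\label{eq:U}
\|U_k-kV\|_\infty\le H(3L+\|E_k\|_\infty).
\end{equation}
Combining the two cases proves \eqref{eq:actor-err}.

For \eqref{eq:critic-err}, put $X_j=\|jV_j-U_j\|_\infty$, so $X_0=0$. For $j\ge1$ and $x\in\RR^\cA$, the properties of $\Phi$ give
\[
\Phi(x)\le j\bigl(\Phi(x)-\Phi(x-x/j)\bigr)\le\max_ax_a\le\Phi(x)+L .
\]
Apply this with $x=S_j(s,\cdot)$. Since $V_j=\Phi(S_j)-\Phi(S_j-Q_j)$ and $\Phi$ is $1$-Lipschitz, we get $X_j\le L+\|jQ_j-S_j\|_\infty$. By \eqref{eq:sum},
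\[
jQ_j-S_j=\gamma\PP\bigl((j-1)V_{j-1}-U_{j-1}+V_{j-1}\bigr)+j\epsilon_j-E_j .
\]
Hence $X_j\le\gamma X_{j-1}+3L+j\|\epsilon_j\|_\infty+\|E_j\|_\infty$ for $j\in[k]$, and so
\[
X_k\le H\max_{j\in[k]}\bigl(3L+j\|\epsilon_j\|_\infty+\|E_j\|_\infty\bigr).
\]
Adding \eqref{eq:U} with $V=V^*$ and dividing by $k$ proves \eqref{eq:critic-err}. \qed

\subsection{Proof of Lemma \ref{lem:w}}\label{pf:w}
Put $B_t=I-\alpha\varphi_t\varphi_t^\top$, so $0\preceq B_t\preceq I$. The step for sample $t$ is $w\gets B_tw+\alpha\varphi_ty_t$, and it is followed by the steps for $t-1,\dots,1$. The output is therefore $\sum_tB_1\cdots B_{t-1}\alpha\varphi_ty_t=\sum_tg_ty_t$, and $\|g_t\|_2\le\alpha$. We have
\[
g_t\varphi_t^\top=W_{t-1}-W_t,\qquad W_{t-1}W_{t-1}^\top-W_tW_t^\top=\frac{2-\alpha\|\varphi_t\|_2^2}{\alpha}\,g_tg_t^\top\succeq\frac1\alpha g_tg_t^\top .
\]
Summing over $t$ gives the second and third displayed claims.

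For the last claim, take one of the $N/\tau$ windows of Assumption \ref{asm} in the batch and number its samples $1,\dots,\tau$. Let $x_0^\top$ be a row of $W$ at the start of the window, and put $x_j=B_jx_{j-1}$ and $c_j=\varphi_j^\top x_{j-1}$. Then
\[
\|x_\tau\|_2^2\le\|x_0\|_2^2-\alpha\sum_jc_j^2,\qquad\varphi_j^\top x_0=c_j+\alpha\sum_{i<j}c_i\,\varphi_j^\top\varphi_i .
\]
The second identity and the Cauchy-Schwarz inequality give $\sum_j(\varphi_j^\top x_0)^2\le(1+\alpha\tau)^2\sum_jc_j^2\le4\sum_jc_j^2$. The vector $x_0$ is determined at the start of the window. By Assumption \ref{asm}, the conditional expectation of $\|x_\tau\|_2^2$ is thus at most $(1-\alpha\tau\sigma/4)\|x_0\|_2^2$. Multiplying over the windows and summing over the $d$ rows proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:var}}\label{pf:var}
For every $(s,a)$,
\[
V^*(s)\ge(1-\gamma)r(s,a)+\gamma[\PP V^*](s,a)\ge[\PP V^*](s,a)-2/H .
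\]
Let $\psi=8-(1-V^*)^2$, which takes values in $[4,8]$. The map $x\mapsto8-(1-x)^2$ is increasing and $4$-Lipschitz on $[-1,1]$. Therefore
\begin{equation}\label{eq:drift}
[\PP\psi](s,a)=8-\bigl(1-[\PP V^*](s,a)\bigr)^2-\var(s,a)\le\psi(s)+8/H-\var(s,a).
\end{equation}
Write $v_t=\var(s_t,a_t)$. We show that under either scheme
\begin{equation}\label{eq:mgf}
\EE\exp\Bigl(\frac18\sum_{t\in I}v_t\Bigr)\le2e^{2|I|/H}.
\end{equation}

Under stationary sampling, $s_t$ and $s'_t$ have the same law given $\cF_{t-1}$. Integrating \eqref{eq:drift} gives $\EE[v_t\,|\,\cF_{t-1}]\le8/H$. Since $e^y\le1+2y$ on $[0,1]$, we get $\EE[e^{v_t/8}\,|\,\cF_{t-1}]\le e^{2/H}$, and \eqref{eq:mgf} follows.

On a single trajectory, \eqref{eq:drift} and $4\le\psi\le8$ give
\[
\EE[\psi(s_{t+1})\,|\,\cG_t]\le\psi(s_t)\,(1+2/H-v_t/8)\le\psi(s_t)\,e^{2/H-v_t/8}.
\]
Thus $\psi(s_{t+1})\exp\bigl(\sum_{j\in I,\,j\le t}(v_j/8-2/H)\bigr)$ is a supermartingale along $I$ with initial value at most $8$. As $\psi\ge4$, \eqref{eq:mgf} follows again.

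Markov's inequality applied to \eqref{eq:mgf} proves the lemma. \qed

\end{document}
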